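\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp conditions for global stability in a heroin epidemic mathematical model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heroin epidemic model with treatment, relapse and preventive education of Sowndarrajan, Shangerganesh, Debbouche and Torres. Let $\theta$ be the rate of leaving preventive education and $\delta_2$ the induced death rate of users in treatment. For $\theta\le\delta_2$, we prove that the drug-free equilibrium is globally asymptotically stable if and only if there is no endemic equilibrium. This is an explicit bound on the basic reproduction number $R_0$, and it covers backward bifurcation. The hypothesis is sharp: whenever $\theta>\delta_2$, an open set of the remaining parameters gives a stable periodic epidemic with $R_0<1$ and no endemic equilibrium. Without behavioral response, we determine exactly the contact and death rates for which $R_0=1$ is a global threshold for all recruitment and treatment rates. For these contact and death rates, and $R_0>1$, the endemic equilibrium remains globally stable under a sufficiently weak response. We also give extinction criteria for time-dependent information controls with a constant treatment rate.
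\end{abstract}

\noindent\textbf{AMS classification:} 34D23; 34C23; 92D30


\section{Introduction}

Heroin use spreads through social contact, and it is often described by epidemic models. Contact acts twice in these models: it recruits new users, and it draws people in treatment back to the drug. Because of relapse, an established epidemic can survive although a small group of users could not start one. The basic reproduction number $R_0$ decides whether the drug can invade, but it need not decide whether the drug can be eliminated.

The basic model, with three compartments, is due to White and Comiskey \cite{White}; see also \cite{Mulone}. Sufficient conditions for global stability are given in \cite{Wang} for mass action incidence, in \cite{Wangari} for saturated treatment, and in \cite{Muroya} for a related SIRS model. For models that reduce to the plane, the Poincar\'e--Bendixson theorem gives more. In \cite{Denes}, D\'enes and R\"ost describe the global attractor of SIR and SIRS models with backward bifurcation. In \cite{Avram}, the disease-free state of a planar model is shown to be globally stable when $R_0<1$ and it is the only equilibrium. Recently, Sanchez \cite{Sanchez} determined how adaptive behavior moves the saddle-node point of an addiction model with relapse. Behavior driven by information is also known to produce oscillations around an endemic equilibrium \cite{dOnofrio}.

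In \cite{SSDT}, Sowndarrajan, Shangerganesh, Debbouche and Torres add preventive education and information to the heroin model, which gives the five-dimensional system \eqref{model} below. Their threshold result \cite[Theorems 3.1--3.3]{SSDT} has three parts. The drug-free equilibrium $E_0$ is locally stable if $R_0<1$. It is globally stable if
\begin{equation}\label{old}
R_0<\frac{\mu+\delta_1}{\mu+\delta_1+p}.
\end{equation}
An endemic equilibrium is locally stable if $R_0>1$ and the Routh--Hurwitz inequalities hold. The treatment rate $p$ cancels from \eqref{old}, and the information parameters do not occur in it. Thus \eqref{old} guarantees elimination only when the drug would disappear with no intervention.

Our main result replaces \eqref{old} by a necessary and sufficient condition. If $\theta\le\delta_2$, or under any of the more general alternatives in Theorem~\ref{main}, then $E_0$ is globally asymptotically stable exactly when
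\[
R_0<\left(1-\frac{p\beta_2x}{(\mu+\delta_1+p)(\mu+\delta_2+\beta_2x)}\right)
\left(1+\frac{\beta_1x}{\mu}+\frac{u_1\rho ax}{a_0(\mu+\theta)(1+bx)}\right)
\]
for all $x>0$. This condition says that there is no endemic equilibrium. In five dimensions, the absence of equilibria does not by itself imply extinction. Indeed, for every $\theta>\delta_2$ we find parameters for which the implication fails.

Section~\ref{s2} recalls the model and computes its equilibria. Section~\ref{s3} contains the stability analysis: the criterion above (Theorem~\ref{main}), the sharpness of $\theta\le\delta_2$ (Theorem~\ref{cycle}), and a global result for the endemic equilibrium when the behavioral response is absent or weak (Theorem~\ref{endemic}). Section~\ref{s4} treats time-dependent information controls (Theorem~\ref{control}). Examples are given in Section~\ref{s5}, and Section~\ref{s6} states what remains open.


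\section{Mathematical model}\label{s2}

Let $S$, $U_1$, $U_2$ and $E$ denote the susceptible individuals, the untreated users, the users in treatment and the individuals in preventive education. Let $Z$ be the density of information. The model of \cite{SSDT} is
\begin{equation}\label{model}
\begin{cases}
S'=\Lambda-\beta_1SU_1-\mu S+\theta E-u_1\rho SZ,\\
U_1'=(\beta_1S+\beta_2U_2-Q_1)U_1,\\
U_2'=pU_1-\beta_2U_1U_2-Q_2U_2,\\
E'=u_1\rho SZ-Q_3E,\\
Z'=\dfrac{aU_1}{1+bU_1}-a_0Z,
\end{cases}
\end{equation}
where
\[
Q_0=\mu+\delta_1,\qquad Q_1=Q_0+p,\qquad Q_2=\mu+\delta_2,\qquad Q_3=\mu+\theta.
\]
Here $\Lambda$ is the recruitment rate, $\mu$ the natural death rate, and $\delta_1,\delta_2$ are the induced death rates. The rates $\beta_1,\beta_2,p,\theta$ describe initiation, relapse, entry into treatment and exit from education. The response to information has rate $u_1\rho$, while $a,b,a_0$ describe the growth, saturation and fading of information. We assume
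\[
\Lambda,\mu,\beta_1,\beta_2,p,\rho,a,a_0>0,\qquad \delta_1,\delta_2,\theta,b,u_1\ge0,
\]
and write $\eta=\beta_2/\beta_1$. Solutions and stability are always considered in the positively invariant set $\mathbb R^5_+=[0,\infty)^5$.

The total population $N=S+U_1+U_2+E$ and the net treatment rate $W=p-\beta_2U_2\le p$ satisfy
\begin{equation}\label{NW}
N'=\Lambda-\mu N-\delta_1U_1-\delta_2U_2,\qquad
W'=pQ_2-(Q_2+\beta_2U_1)W.
\end{equation}
By comparison, as $t\to\infty$,
\begin{equation}\label{bounds}
\limsup N\le\frac\Lambda\mu,\quad
\limsup Z\le\frac{a\Lambda}{a_0\mu},\quad
\liminf S>0,\quad \liminf W>0.
\end{equation}
By a \emph{control} we mean a bounded measurable function $u(t)\ge0$ used in place of the constant $u_1$. Relations \eqref{NW} and \eqref{bounds} hold for every control.

\subsection{Drug free equilibrium and basic reproduction number}

As in \cite{SSDT},
\[
E_0=\left(\frac\Lambda\mu,0,0,0,0\right),\qquad R_0=\frac{\beta_1\Lambda}{\mu Q_1}.
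\]
The eigenvalues at $E_0$ are $-\mu$, $-Q_2$, $-Q_3$, $-a_0$ and $Q_1(R_0-1)$. If $U_1(t)\to0$, under any control, then $U_2,Z\to0$, hence $E\to0$ and $N\to\Lambda/\mu$. The solution therefore tends to $E_0$.

\subsection{Endemic equilibria and critical values}

For $x\ge0$, put
\[
\hat W=\frac{pQ_2}{Q_2+\beta_2x},\quad
\hat U=\frac{px}{Q_2+\beta_2x},\quad
\hat S=\frac{\hat W+Q_0}{\beta_1},\quad
\hat Z=\frac{ax}{a_0(1+bx)}.
\]
These functions of $x$ satisfy
\begin{equation}\label{id}
\beta_1\hat S+\beta_2\hat U=Q_1,\qquad \beta_1x\hat S=Q_0x+Q_2\hat U.
\end{equation}
An equilibrium with $U_1=x>0$ must be $(\hat S,x,\hat U,u_1\rho\hat S\hat Z/Q_3,\hat Z)$. The remaining equation, $\Lambda=\beta_1xS+\mu(S+E)$, reads
\begin{equation}\label{R}
R_0=\mathcal R(x):=\frac{\hat W+Q_0}{Q_1}
\left(1+\frac{\beta_1x}{\mu}+\frac{u_1\rho\hat Z}{Q_3}\right).
\end{equation}
The function $\mathcal R$ does not depend on $\Lambda$. It satisfies $\mathcal R(0)=1$ and tends to infinity with $x$. Hence there is no endemic equilibrium if and only if
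\begin{equation}\label{crit}
R_0<\mathcal R(x)\quad\text{for all }x>0,
\end{equation}
and this forces $R_0\le1$. We set $R_*=\min_{x\ge0}\mathcal R(x)$.

When $u_1=0$, we have $Q_1\mathcal R(x)=H_\nu(\hat W)$, where
\[
H_\nu(w)=(w+Q_0)\left(1-\nu+\frac{\nu p}{w}\right),\qquad
\nu=\frac{\beta_1Q_2}{\beta_2\mu}.
\]
On $(0,p]$, the function $H_\nu$ is strictly convex and larger than $Q_0$. Also $H_\nu(p)=Q_1$ and $H_\nu'(p)=1-\nu Q_1/p$. So the value of $R_*$ for $u_1=0$ is
\begin{equation}\label{Rc}
R_c=\begin{cases}
1,&\nu Q_1\ge p,\\[1mm]
\dfrac{\bigl(\sqrt{\nu p}+\sqrt{(1-\nu)Q_0}\bigr)^2}{Q_1},&\nu Q_1<p.
\end{cases}
\end{equation}
In the first case $H_\nu$ is strictly decreasing on $(0,p]$. In both cases,
\begin{equation}\label{chain}
\frac{Q_0}{Q_1}<R_c\le R_*\le1.
\end{equation}
The first number in \eqref{chain} is the bound in \eqref{old}.


\section{Stability analysis}\label{s3}

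\subsection{Global stability of the drug free equilibrium}

The main step is to examine a persistent solution where $U_1$ is smallest. This is in the spirit of the fluctuation method \cite{Hirsch}, but we also use the second derivative.

\begin{Lem}\label{min}
Assume that
\begin{equation}\label{H}
Q_3R_0\le Q_2+\theta/\eta.
\end{equation}
Consider a solution of \eqref{model} with the constant $u_1$, or with any control $u(t)\ge u_1$. If $x=\liminf_{t\to\infty}U_1(t)$ is positive, then $\mathcal R(x)\le R_0$.
\end{Lem}

\begin{proof}
All hatted functions are evaluated at $x$. Comparison in the equations for $W$, $Z$ and $N$ gives
\[
\liminf U_2\ge\hat U,\quad \liminf Z\ge\hat Z,\quad
\limsup N\le\hat N:=\frac{\Lambda-\delta_1x-\delta_2\hat U}{\mu}.
\]
Choose $t_n\to\infty$ with $U_1(t_n)\to x$. The translates of the solution by $t_n$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly on $[-1,1]$. Denote the limit by the same letters. Then
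\[
U_1\ge x=U_1(0),\qquad U_2\ge\hat U,\qquad Z\ge\hat Z,\qquad N\le\hat N,
\]
and $(\ln U_1)'=r:=\beta_1S+\beta_2U_2-Q_1$. Since $u(t)\ge u_1$, we also have $r(t)-r(0)\le\beta_1\int_0^tG$ for $0\le t\le1$, where
\[
G=\Lambda+\theta E-(\mu+\beta_1U_1+u_1\rho Z)S
+\eta\bigl(pU_1-(Q_2+\beta_2U_1)U_2\bigr).
\]
The function $G$ is continuous and $U_1$ has a minimum at $0$. Therefore $r(0)=0$ and $G(0)\ge0$.

From now on $t=0$. Put $h=U_2-\hat U\ge0$. By \eqref{id}, the relations $r=0$ and $N\le\hat N$ become
\[
S+\eta h=\hat S,\qquad E\le\frac{\Lambda-\beta_1x\hat S}{\mu}-S-h.
\]
Substitution in $G\ge0$ gives $C_1S+C_2\eta h\le M$, with
\[
C_1=Q_3+\beta_1x+u_1\rho\hat Z,\quad
C_2=Q_2+\beta_2x+\frac\theta\eta,\quad
M=\frac{Q_3\Lambda-\theta\beta_1x\hat S}{\mu}.
\]
The numbers $S$ and $\eta h$ are nonnegative and have sum $\hat S$. Hence $\min(C_1,C_2)\hat S\le M$. Now \eqref{id} and \eqref{R} give
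\begin{align*}
\beta_1(C_1\hat S-M)&=Q_1Q_3\bigl(\mathcal R(x)-R_0\bigr),\\
\beta_1(C_2\hat S-M)&=Q_1\left(Q_2+\frac\theta\eta-Q_3R_0\right)
+\beta_2Q_0x+\frac{\theta\beta_1}{\mu}\bigl(Q_0x+\delta_2\hat U\bigr).
\end{align*}
The second expression is positive by \eqref{H}. So the first is at most zero.
\end{proof}

The next identity holds for all parameter values.

\begin{Lem}\label{lyap}
Consider a solution with $U_1>0$, under any control. For almost all large $t$, the function
\[
V=\ln U_1+\frac{\beta_1}{\mu}N-\frac{\beta_1Q_0}{\beta_2\mu}\ln W
\]
satisfies $V'=Q_1R_0-H_\nu(W)-\beta_1E$. Moreover, $V-\ln U_1$ is bounded for large $t$.
\end{Lem}

\begin{proof}
Boundedness follows from \eqref{bounds}. By \eqref{NW}, the derivatives of the three terms of $V$ are
\begin{gather*}
\beta_1S-W-Q_0,\qquad
Q_1R_0-\beta_1(S+E)-\frac{\beta_1Q_0}{\mu}U_1-\nu(p-W),\\
-\nu Q_0\left(\frac pW-1\right)+\frac{\beta_1Q_0}{\mu}U_1.
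\end{gather*}
Their sum is the stated expression.
\end{proof}

We also need local stability in the critical case $R_0=1$.

\begin{Lem}\label{local}
If \eqref{crit} holds, then $E_0$ is locally asymptotically stable.
\end{Lem}

\begin{proof}
For $R_0<1$, all eigenvalues are negative. Suppose that $R_0=1$ at $\Lambda=\Lambda_0$, and let $\Lambda$ vary near $\Lambda_0$. Zero is a simple eigenvalue, and the stable eigenspace is $\{U_1=0\}$. The center manifold theorem \cite[Section 3.2]{GH} gives a $C^2$ family of locally invariant curves through the drug-free equilibria, which are graphs over $U_1$. On these curves
\[
U_1'=U_1\varphi(U_1,\Lambda),\qquad \varphi(0,\Lambda)=\frac{\beta_1}{\mu}(\Lambda-\Lambda_0),
\]
where $\varphi$ is the restriction of $\beta_1S+\beta_2U_2-Q_1$.

A zero of $\varphi$ with $U_1>0$ is an endemic equilibrium, and by \eqref{crit} there is none for $\Lambda\le\Lambda_0$. Hence $\varphi<0$ on a fixed interval $0<U_1<\epsilon$ when $\Lambda$ is slightly below $\Lambda_0$. By continuity and the absence of zeros, the same holds at $\Lambda_0$.

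Take $\Lambda=\Lambda_0$, and let $y\in\mathbb R^4$ be the deviation of the other four coordinates from the curve. Near $E_0$ we have $y'=(J_s+o(1))y$, where $J_s$ has the four negative eigenvalues. So there are $C,\gamma>0$ such that, while a solution with $U_1>0$ stays near $E_0$,
\[
|y(t)|\le Ce^{-\gamma t}|y(0)|,\qquad
(\ln U_1)'\le\varphi(U_1,\Lambda_0)+C|y|.
\]
Thus $U_1(t)\le U_1(0)\exp(C^2|y(0)|/\gamma)$, which proves stability. The function $\ln U_1+C\int_t^\infty|y|$ is nonincreasing, so $U_1$ converges. Its limit is zero because $\varphi<0$ on $(0,\epsilon)$. Solutions with $U_1\equiv0$ are covered by the estimate for $y$.
\end{proof}

\begin{Thm}\label{main}
Assume at least one of the following conditions:
\begin{itemize}
\item[(a)] $\theta(\beta_2-\beta_1)\le\beta_2\delta_2$, which holds whenever $\theta\le\delta_2$;
\item[(b)] $\beta_2\mu p\le\beta_1Q_1Q_2$;
\item[(c)] $u_1=0$.
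\end{itemize}
Then $E_0$ is globally asymptotically stable if and only if there is no endemic equilibrium, that is, if and only if \eqref{crit} holds. In particular, $E_0$ is globally asymptotically stable for $R_0<R_*$ and is not for $R_0>R_*$. In case (b), condition \eqref{crit} is equivalent to $R_0\le1$.
\end{Thm}

\begin{proof}
Necessity is clear. Condition (b) means $\nu Q_1\ge p$, and then $H_\nu>Q_1$ on $(0,p)$. Hence $\mathcal R(x)>1$ for $x>0$, which gives the last statement.

Assume \eqref{crit}, so that $R_0\le1$. Suppose that some solution has $\liminf U_1>0$. In case (a), inequality \eqref{H} holds, and Lemma~\ref{min} contradicts \eqref{crit}. In cases (b) and (c), we have $H_\nu>Q_1R_0$ on $(0,p)$. By \eqref{NW} and \eqref{bounds}, $W$ eventually stays in a compact subset of $(0,p)$. Lemma~\ref{lyap} then gives $\ln U_1\to-\infty$, again a contradiction.

Every $\omega$-limit set therefore meets the face $U_1=0$. All solutions on this face tend to $E_0$. Since $\omega$-limit sets are closed and invariant, each of them contains $E_0$. By Lemma~\ref{local}, $E_0$ is stable and every solution converges to it.
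\end{proof}

\begin{Rem}
Lemma~\ref{min} also applies when endemic equilibria exist. Let $R_0<1$ and assume \eqref{H}. Then every solution either tends to $E_0$, or has $\liminf U_1$ at least as large as the smallest endemic value of $U_1$. Indeed, $\mathcal R(x)\le R_0<\mathcal R(0)$ gives a root of \eqref{R} in $(0,x]$.
\end{Rem}

\subsection{Periodic epidemics without endemic equilibria}

We now show that the bound $\theta\le\delta_2$ cannot be relaxed. The mechanism is the classical fold--Hopf bifurcation \cite[Section 7.4]{GH}.

We use the averaging theorem \cite[Theorem 4.1.1]{GH} in the following form. Let $dy/d\phi=\gamma f(y,\phi,\gamma)$, where $f$ is $C^2$ and $2\pi$-periodic in $\phi$. If the mean of $f(\cdot,\phi,0)$ has a hyperbolic sink, then for small $\gamma>0$ there is a hyperbolic stable periodic solution within $O(\gamma)$ of it.

\begin{Thm}\label{cycle}
Let $\mu>0$, $\delta_1,\delta_2\ge0$ and $\theta>\delta_2$. There is a nonempty open set of positive values of the remaining parameters for which $R_0<R_*$ and \eqref{model} has a positive, nonconstant, orbitally asymptotically stable periodic solution. In particular, $R_0<1$ and there is no endemic equilibrium, but $E_0$ is not globally stable.
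\end{Thm}

\begin{proof}
\emph{Step 1: a limit system.} Take $\beta_2=u_1=\rho=1$, $b=0$ and $a=\kappa a_0$. Use $\sigma=\beta_1\Lambda/\mu=Q_1R_0$ as a parameter in place of $\Lambda$, and put
\[
x=U_1,\quad w=W,\quad s=\beta_1S,\quad z=Z,\quad \tau=\beta_1(S+E).
\]
The equations for $s$ and $\tau$ are
\[
s'=\mu\sigma+\theta\tau-(Q_3+z+\beta_1x)s,\qquad
\tau'=\mu(\sigma-\tau)-\beta_1xs.
\]
The new system is smooth at $\beta_1=0$. There the hyperplane $\tau=\sigma$ is invariant, and on it
\begin{equation}\label{limit}
\begin{aligned}
x'&=x(s-w-Q_0),& w'&=pQ_2-(Q_2+x)w,\\
s'&=Q_3\sigma-(Q_3+z)s,& z'&=a_0(\kappa x-z).
\end{aligned}
\end{equation}
Write $A=Q_3+\kappa x$ and $B=Q_2+x$. The equilibria of \eqref{limit} with $x>0$ are
\[
Y(x)=(x,\hat W,\hat W+Q_0,\kappa x)\quad\text{at}\quad
\sigma=\Sigma(x):=\frac{(\hat W+Q_0)A}{Q_3}.
\]
Let $c=Q_3/Q_2$. The hypothesis $\theta>\delta_2$ says that $c>1$. Choose
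\[
\kappa=\frac{cp}{p+9Q_0},\qquad x_0=2Q_2,\qquad w_0=\frac p3,\qquad s_0=w_0+Q_0.
\]
Then $\Sigma(x)=H_{\kappa/c}(\hat W)$, and the convex function $H_{\kappa/c}$ has its minimum at $w_0=\hat W(x_0)$. So $x_0$ is the global minimum point of $\Sigma$. At $x_0$ we have $\kappa s_0B=w_0A$.

\emph{Step 2: the spectrum.} The characteristic polynomial at $Y(x)$ is
\[
P(\lambda)=\lambda(\lambda+A)(\lambda+B)(\lambda+a_0)
+\kappa a_0xs(\lambda+B)-xw(\lambda+A)(\lambda+a_0).
\]
Put $p=\epsilon^{-2}$, $a_0=\alpha p$ and $m=xQ_2/B$. Then $\kappa=c+O(\epsilon^2)$ and $A=cB+O(\epsilon^2)$. The polynomial $\epsilon^5P(L/\epsilon)$ is smooth in $(x,\alpha,\epsilon)$ and equals
\[
\alpha L\bigl(L^2+(c-1)m\bigr)
+\epsilon L^2\bigl(L^2+\alpha(c+1)B-m\bigr)+O(\epsilon^2).
\]
Its simple root $i\sqrt{(c-1)m}$ at $\epsilon=0$ continues smoothly as
\[
L=i\sqrt{(c-1)m}+\epsilon g(x,\alpha)+O(\epsilon^2),\qquad
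g=\frac12\left(\frac{cm}{\alpha}-(c+1)B\right).
\]
For the eigenvalue $\lambda=L/\epsilon$, the function $\re\lambda$ therefore extends smoothly to $\epsilon=0$, with value $g$. At $x=x_0$ and $\alpha=\alpha_0:=2c/(9(c+1))$,
\[
g=0,\qquad \partial_\alpha g<0,\qquad \partial_xg=-\frac{c+1}{4}<0.
\]
By the implicit function theorem, for every large $p$ we can choose $a_0$, with $a_0/p\to\alpha_0$, so that at $x_0$
\begin{equation}\label{signs}
\lambda=i\omega,\qquad \partial_{a_0}\re\lambda<0,\qquad \partial_x\re\lambda<0.
\end{equation}
Here $\omega^2/p\to2(c-1)Q_2/3$. Also $P(0)=a_0x_0(\kappa s_0B-w_0A)=0$. So the Jacobian $J$ at $Y(x_0)$ has eigenvalues $0$, $\pm i\omega$ and $-(A+B+a_0)$.

\emph{Step 3: the quadratic terms.} From now on $A$ and $B$ are evaluated at $x_0$. In the deviation $y$ from $Y(x_0)$, the linear and quadratic parts of \eqref{limit} are
\[
J=\begin{pmatrix}
0&-x_0&x_0&0\\ -w_0&-B&0&0\\ 0&0&-A&-s_0\\ \kappa a_0&0&0&-a_0
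\end{pmatrix},\qquad
\mathcal Q(y)=\begin{pmatrix}y_1(y_3-y_2)\\-y_1y_2\\-y_3y_4\\0\end{pmatrix}.
\]
Left and right null vectors of $J$, and an eigenvector for $i\omega$, are
\begin{gather*}
l=\left(\frac1{x_0},-\frac1B,\frac1A,-\frac{s_0}{Aa_0}\right),\qquad
q_0=Y'(x_0)=\left(1,-\frac{w_0}{B},-\frac{w_0}{B},\kappa\right),\\
q=\left(1,-\frac{w_0}{B+i\omega},-\frac{s_0\zeta}{A+i\omega},\zeta\right),\qquad
\zeta=\frac{\kappa a_0}{a_0+i\omega}.
\end{gather*}
The first row of $Jq=i\omega q$ shows that the second and third entries of $q$ have equal real parts. With $\langle\cdot\rangle$ denoting the mean over $\phi$, we obtain
\begin{align*}
l\cdot q_0&=\frac1{x_0}+\frac{w_0}{B}\left(\frac1B-\frac1A-\frac1{a_0}\right),\\
l\cdot\mathcal Q(q_0)&=-\frac{w_0Q_0}{B^2s_0},\\
\bigl\langle l\cdot\mathcal Q(\re(e^{i\phi}q))\bigr\rangle
&=\frac12\left(\frac{s_0|\zeta|^2}{A^2+\omega^2}-\frac{w_0}{B^2+\omega^2}\right).
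\end{align*}
As $p\to\infty$, we have $A\to cB$, $a_0\to\infty$ and $\zeta\to c$. So the first quantity is eventually positive, and the third tends to $(c+1)/(4Q_2)>0$. The second is always negative. Fix $p$ so large that these signs and \eqref{signs} hold.

\emph{Step 4: the periodic solution.} Keep $p$ and $\kappa$ fixed. For small $\gamma>0$, take $\sigma=\Sigma(x_0)-\gamma^2$ and replace $a_0$ by $a_0-\gamma$. With $e_3,e_4$ denoting coordinate vectors, \eqref{limit} becomes
\[
y'=Jy+\mathcal Q(y)-\gamma(\kappa y_1-y_4)e_4-\gamma^2Q_3e_3.
\]
This family has an exponentially attracting three-dimensional center manifold, of any prescribed finite smoothness. On it we write
\[
y=\gamma\bigl(\xi q_0+r\re(e^{i\phi}q)\bigr)+O(\gamma^2),
\]
where the remainder lies in the stable eigenspace and $(\xi,r)$ ranges over a compact subset of $\{r>0\}$. Then $\xi'$, $r'$ and $\phi'-\omega$ are $O(\gamma)$. The terms of order $\gamma$, averaged over $\phi$, are
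\begin{equation}\label{avg}
\xi'=\gamma(-k_1-k_2\xi^2+k_3r^2),\qquad r'=\gamma r(k_4-k_5\xi).
\end{equation}

To obtain the first equation, apply $l/(l\cdot q_0)$. The term $\kappa y_1-y_4$ contributes nothing, since it vanishes on $q_0$ and its oscillating part has mean zero. Thus
\[
k_1=\frac{Q_3}{A\,l\cdot q_0},\quad
k_2=-\frac{l\cdot\mathcal Q(q_0)}{l\cdot q_0},\quad
k_3=\frac{\langle l\cdot\mathcal Q(\re(e^{i\phi}q))\rangle}{l\cdot q_0}.
\]
In the second equation, only the terms linear in $re^{i\phi}$ survive averaging. They give the first-order change of $\re\lambda$ when the base point moves by $\gamma\xi Y'(x_0)$ and $a_0$ moves by $-\gamma$. Hence $k_4=-\partial_{a_0}\re\lambda$ and $k_5=-\partial_x\re\lambda$. By Step 3 and \eqref{signs}, all five coefficients are positive.

System \eqref{avg} has the equilibrium
\[
\xi_*=k_4/k_5>0,\qquad r_*=\sqrt{(k_1+k_2\xi_*^2)/k_3}.
\]
The Jacobian there has trace $-2\gamma k_2\xi_*<0$ and determinant $2\gamma^2k_3k_5r_*^2>0$. The averaging theorem, with $\phi$ as independent variable, gives a hyperbolic stable periodic orbit of \eqref{limit} within $O(\gamma)$ of $Y(x_0)$. We have $x_0>0$, $0<w_0<p$ and $0<s_0<\Sigma(x_0)$. So we can fix $\gamma$ such that $x,z>0$, $w<p$ and $0<s<\sigma$ along the orbit.

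In the five-dimensional system with $\beta_1=0$, the additional Floquet exponent is $-\mu$. The orbit therefore persists, and remains stable, for small $\beta_1>0$. It gives a positive periodic solution of \eqref{model} with $\Lambda=\mu\sigma/\beta_1$. For all $x\ge0$,
\[
Q_1\mathcal R(x)\ge\Sigma(x)\ge\Sigma(x_0)>\sigma=Q_1R_0,
\]
so $R_0<R_*$. Finally, $R_*$ is continuous in the parameters, because $\mathcal R(x)\ge\beta_1Q_0x/(\mu Q_1)$ keeps the minimum points locally bounded. Both $R_0<R_*$ and the hyperbolic orbit thus survive small changes of the parameters, including a change to $b>0$.
\end{proof}

\subsection{Global stability of the endemic equilibrium}

We say that $R_0$ is a \emph{global threshold} if $E_0$ is globally asymptotically stable when $R_0\le1$, and an endemic equilibrium is globally asymptotically stable in $\{U_1>0\}$ when $R_0>1$.

\begin{Thm}\label{endemic}
\begin{itemize}
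\item[(i)] Let $\beta_2Q_2\le\beta_1\mu$ and $R_0>1$. There is $\bar u>0$, depending on the other parameters, such that for $0\le u_1<\bar u$ the endemic equilibrium is unique and globally asymptotically stable in $\{U_1>0\}$.
\item[(ii)] Let $\beta_2Q_2>\beta_1\mu$ and $u_1=0$. There are $\Lambda,p>0$ for which an endemic equilibrium is unstable. If also $\beta_2\mu\le\beta_1Q_2$, then it is the only endemic equilibrium and $R_0>1$.
\end{itemize}
Consequently, for $u_1=0$, the number $R_0$ is a global threshold for all $\Lambda,p>0$ if and only if $\beta_2(\mu+\delta_2)\le\beta_1\mu$.
\end{Thm}

\begin{proof}
Let first $u_1=0$, and let $E_1$ be an endemic equilibrium with $U_1=x$. In this proof, put
\[
w=\hat W(x),\quad A=\mu+\beta_1x,\quad B=Q_2+\beta_2x,\quad
K_1=\beta_1x(w+Q_0),\quad K_2=\beta_2xw.
\]
The eigenvalues at $E_1$ are $-Q_3$, $-a_0$ and the roots of
\[
\lambda(\lambda+A)(\lambda+B)+K_1(\lambda+B)-K_2(\lambda+A).
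\]
By the Routh--Hurwitz criterion, these roots have negative real parts if
\begin{equation}\label{RH}
K_1B>K_2A\quad\text{and}\quad \Delta:=AB(A+B)+K_1A-K_2B>0.
\end{equation}
If $\Delta<0$, one of them has positive real part.

For (ii), fix $x>0$ so small that $\beta_1A<\beta_2B$. Let $p\to\infty$, choosing $\Lambda$ so that $R_0=\mathcal R(x)$. Then $w\to\infty$, and hence $\Delta\to-\infty$. If $\beta_2\mu\le\beta_1Q_2$, then $\nu\ge1$ and $\mathcal R$ is strictly increasing. This proves (ii).

For (i), we have $\eta\le\mu/Q_2\le1$, which gives $\eta A\le B$ and $\eta B\le A$. An endemic equilibrium $E_1$ exists since $R_0>1$. It satisfies \eqref{RH} because $K_2<\eta K_1$. Moreover,
\[
\eta^2\le\chi:=\eta A/B\le1.
\]

\emph{Attraction for $u_1=0$ and $E\equiv0$.} Consider such a solution with $U_1>0$. By \eqref{bounds}, the functions $v_1=\ln(S/\hat S(x))$ and $v_2=\ln(W/w)$ are defined and bounded for large $t$. With $X=\beta_1(U_1-x)$,
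\begin{gather*}
v_1'=A(e^{-v_1}-1)-X,\qquad v_2'=B(e^{-v_2}-1)-\eta X,\\
(\ln U_1)'=(w+Q_0)(e^{v_1}-1)-w(e^{v_2}-1).
\end{gather*}
We start from a function of Volterra type (cf.\ \cite{Korobeinikov}), with one negative weight:
\[
L_0=\beta_1(U_1-x\ln U_1)+(w+Q_0)(e^{v_1}-v_1)-\frac w\eta(e^{v_2}-v_2).
\]
Writing $F(v)=e^v+e^{-v}-2\ge0$, we find
\[
L_0'=-Q_0AF(v_1)+\frac{wB}{\eta}\bigl(F(v_2)-\chi F(v_1)\bigr).
\]

Suppose that $\eta<1$. Set
\[
\psi=\frac{v_2-\eta v_1}{1-\eta},\qquad
L=L_0+\frac{w(1-\eta)}{\eta}\left(\frac{e^{2\psi}}2-\psi\right).
\]
Then $(1-\eta)\psi'=B\bigl[(e^{-v_2}-1)-\chi(e^{-v_1}-1)\bigr]$. The identity
\[
F(v)+(e^{2\psi}-1)(e^{-v}-1)=e^\psi\bigl(F(v-\psi)-F(\psi)\bigr)
\]
gives
\[
L'=-Q_0AF(v_1)-\frac{wB}{\eta}e^\psi
\bigl[\chi F(v_1-\psi)-F(v_2-\psi)+(1-\chi)F(\psi)\bigr].
\]
Now $v_2-\psi=\eta(v_1-\psi)$, and the power series of $F$ shows that $F(\eta v)\le\eta^2F(v)$. Since $\eta^2\le\chi\le1$, the bracket is nonnegative. Thus $L'\le-Q_0AF(v_1)$.

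If $\eta=1$, then $Q_2=\mu$, $A=B$ and $\chi=1$. In this case
\[
(e^{v_1}-e^{v_2})'=-(\mu+\beta_1U_1)(e^{v_1}-e^{v_2}),
\]
so $L=L_0$ satisfies $L'=-Q_0AF(v_1)+O(e^{-\mu t})$.

In both cases $L$ is bounded below for large $t$, so $\int^\infty F(v_1)\,dt<\infty$. Since $v_1'$ and $v_1''$ are bounded, it follows that $v_1\to0$ and $v_1'\to0$. Hence $U_1\to x$. The equations for $U_2$ and $Z$ then show that the solution tends to $E_1$.

\emph{General initial data and small $u_1$.} For small $u_1$, the hyperbolic sink $E_1$ continues to a sink $E_1(u_1)$ whose basin contains a fixed open neighborhood $\mathcal N$ of $E_1$. Choose $\epsilon>0$ with
\[
\frac{\beta_1\Lambda}{\mu+(\beta_1+\rho a/a_0)\epsilon}>Q_1.
\]
For $u_1\le1$, every solution with $U_1>0$ has $\limsup U_1\ge\epsilon$. Otherwise comparison would give $\liminf\beta_1S>Q_1$, and $U_1$ would be unbounded.

Suppose that there are values $u^{(n)}\ge0$ of $u_1$, tending to zero, and solutions with $U_1>0$ that do not converge to $E_1(u^{(n)})$. Their $\omega$-limit sets are invariant, uniformly bounded and disjoint from $\mathcal N$. They contain points $P_n$ with $U_1\ge\epsilon$ and $E=O(u^{(n)})$. A subsequence converges to a point with $U_1>0$ and $E=0$, whose orbit for $u_1=0$ enters $\mathcal N$. By continuous dependence, so does the orbit of $P_n$ for some $n$. This contradiction proves global attraction, and uniqueness follows.

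The last assertion of the theorem follows from (i), (ii) and Theorem~\ref{main}(b).
\end{proof}

\begin{Rem}
Part (ii) shows that the Routh--Hurwitz hypothesis in \cite[Theorem 3.3]{SSDT} cannot be dropped. For $u_1=0$, part (i) may overlap with the sufficient conditions of \cite{Wang,Muroya}; we have not compared the parameter ranges in detail. By (ii), no condition independent of $\Lambda$ and $p$ makes $R_0$ a global threshold on a larger range.
\end{Rem}


\section{Control model}\label{s4}

In \cite{SSDT}, the response intensity is also used as a control variable. We keep the treatment rate $p$ constant and ask which controls eliminate the drug from every initial state.

\begin{Thm}\label{control}
\begin{itemize}
\item[(i)] If $R_0<R_c$, then under every control every solution tends to $E_0$, and
\[
U_1(t)=O\bigl(e^{-Q_1(R_c-R_0)t}\bigr).
\]
If $R_0>R_c$, the control $u\equiv0$ admits an endemic equilibrium.
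\item[(ii)] Let $R_c\le R_0<1$ and assume \eqref{H}, which holds if $\theta\le\delta_2$. Put
\[
u_c=\max_{x>0}\ \frac{Q_3}{\rho\hat Z(x)}
\left(\frac{Q_1R_0}{\hat W(x)+Q_0}-1-\frac{\beta_1x}{\mu}\right).
\]
Under every control with $\inf u>u_c$, every solution tends to $E_0$. Every constant control in $[0,u_c]$ admits an endemic equilibrium.
\end{itemize}
\end{Thm}

\begin{proof}
Part (i) follows from Lemma~\ref{lyap} and \eqref{R}, since $\min_{(0,p]}H_\nu=Q_1R_c$.

In (ii), the expression in parentheses is negative for small and for large $x$, and it is nonnegative somewhere. So the maximum exists and $u_c\ge0$. By \eqref{R}, condition \eqref{crit} is equivalent to $u_1>u_c$. This proves the statement on constant controls.

Let $\inf u>u_c$, and consider a solution with $U_1>0$. Lemma~\ref{min}, with $u_1=\inf u$, gives $t_n\to\infty$ with $U_1(t_n)\to0$. Since $(\ln U_1)'\ge-Q_1$, the function $U_1$ tends to zero uniformly on $[t_n-T,t_n]$ for each fixed $T$. As $U_2$ is bounded and $U_2'\le pU_1-Q_2U_2$, we get $U_2(t_n)\to0$.

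Put $\gamma=Q_1(1-R_0)/3$. For large $t$ we have $\beta_1S\le Q_1-2\gamma$. Starting from $t_n$, and as long as $\beta_2U_2\le\gamma$, we therefore have
\[
U_1'\le-\gamma U_1,\qquad U_2(t)\le U_2(t_n)+\frac p\gamma U_1(t_n).
\]
For large $n$, the second inequality keeps $\beta_2U_2<\gamma$ for all $t\ge t_n$. Hence $U_1\to0$.
\end{proof}


\section{Examples and discussion}\label{s5}

Both parameter tables of \cite{SSDT} satisfy $\theta\le\delta_2$ and $\beta_2Q_2\le\beta_1\mu$. For their contact and death rates, Theorem~\ref{main} shows that $E_0$ is globally stable exactly when $R_0\le1$, whatever $\Lambda$, $p$ and $u_1$ are. For the second table and $p=1$, condition \eqref{old} requires $R_0<3/28$.

With strong relapse, the numbers in \eqref{chain} can all differ. For $b=0$, the value $R_*$ is given by \eqref{Rc} with $\nu$ replaced by $\nu+\nu_1$, where $\nu_1=u_1\rho aQ_2/(a_0\beta_2Q_3)$. Take $\theta\le\delta_2$, $\delta_1=b=0$, $p=9\mu$, $\nu=1/10$ and $\nu_1=2/5$. Then
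\[
Q_0/Q_1=0.1,\qquad R_c=0.36,\qquad R_*=0.8.
\]
The result of \cite{SSDT} gives elimination for $R_0<0.1$. Theorem~\ref{main} gives elimination from every initial state exactly for $R_0<0.8$. Without the response to information, the exact range is $R_0<0.36$. Information can thus eliminate an established epidemic although it has no effect on $R_0$.


\section{Conclusion}\label{s6}

Fix the death rates and $\theta$. By Theorems~\ref{main} and \ref{cycle}, the absence of endemic equilibria characterizes global stability of $E_0$, for all values of the other parameters, if and only if $\theta\le\delta_2$. For every $\theta$, the number $R_c$ is the exact threshold for elimination under all information controls with constant treatment rate.

Two questions remain open. When conditions (a)--(c) of Theorem~\ref{main} all fail, we do not have a complete criterion for extinction in the range $R_c\le R_0\le R_*$. For $R_0>1$, our bound $\bar u$ is not explicit, and we have not determined the global dynamics under a strong response to information.


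\end{document}
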